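\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\real}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\Yml}{\widehat{Y}_{\mathsf{ML}}}

\title{\bf A Short Proof of the Minimax Bounds for\\ Denoising Permuted Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pananjady, Wainwright and Courtade determined, up to a logarithmic
factor, the minimax prediction error of multivariate linear regression
with shuffled responses. We give a short, self-contained proof of their
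theorem, with explicit constants and without covering, chaining, packing
or Fano's inequality. The upper bound comes from one exponential moment.
Both terms of the lower bound come from one inequality for rectangular
boxes, because swapping disjoint pairs of entries of any vector produces
the vertices of such a box. We also correct the confidence level in the
original statement, which cannot hold when the response dimension is much
smaller than the logarithm of the sample size.
\end{abstract}

\section{Introduction}

Linear regression ordinarily presupposes that we know which response
belongs to which covariate vector. When this correspondence is lost,
$n$ covariates in $\real^d$ and $n$ responses in $\real^m$ are related by
the model
\begin{align}
\label{eq:model}
Y = \Pi^* A X^* + W.
\end{align}
The design $A \in \real^{n\times d}$ is fixed and known, while the
permutation matrix $\Pi^*$ and the coefficients $X^* \in \real^{d\times m}$
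are unknown. The entries of $W$ are independent $\mathcal{N}(0,\sigma^2)$
variables. Two applications are described in~\cite{PWC17}: matching
keypoints between two views of an object, and fusing sensor messages that
do not identify their senders.

The denoising problem is to estimate the signal $Y^* := \Pi^* A X^*$. An
estimator $\Yhat$, possibly randomized, is judged by its worst-case risk
\begin{align}
\mathcal{R}(\Yhat) := \frac{1}{nm}\,\sup_{\Pi^*,\,X^*} \EE\,\fro{\Yhat - Y^*}^2 .
\end{align}

Pananjady, Wainwright and Courtade~\cite[Theorem 1]{PWC17} bounded the
optimal risk from both sides, following related work of Flammarion et
al.~\cite{FMR} on seriation. Their upper bound passes through a metric
entropy estimate, Dudley's integral, a localization argument and Gaussian
concentration. Their lower bound applies Fano's inequality to two
packings: one of a Euclidean ball, and one built from a constant-weight
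Gilbert--Varshamov code and then transferred to real vectors. We know of
no other published proof of this theorem.

The tools used here have a long history. Projecting the noise onto each of
finitely many subspaces is the standard analysis of sparse least squares;
see Rigollet and H\"utter~\cite[Theorem 2.6]{RH}. Bounds of the resulting
form, a dimension plus a log-cardinality, were obtained for general
structured models by Gao et al.~\cite{GVZ} and Klopp et al.~\cite{KLTZ},
and the latter also take a minimum with the ambient dimension. Our upper
bound is a compact version of this known argument. For lower bounds,
averaging over a hypercube is due to Assouad~\cite{Ass}, and rectangular
subproblems of the Gaussian model were studied by Donoho et
al.~\cite{DLM}. Two-point bounds through the Hellinger affinity go back to
Le Cam~\cite{LC} and to Ibragimov and Has'minskii~\cite{IH}. Collier and
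Dalalyan~\cite{CD} used transpositions in lower bounds for permutation
recovery.

\subsection{Our contributions}

We prove both halves of the theorem using only Gaussian integrals and the
inequalities of Cauchy--Schwarz, Jensen and Markov. The main
simplification is in the lower bound. The set of signals contains two
explicit boxes, one obtained by varying $X^*$ and one by varying $\Pi^*$,
and a single lemma bounds the risk on either. Unlike the lower bounds
in~\cite{PWC17,KLTZ}, the argument needs no code, no packing and no
reduction to testing, and small dimensions need no separate treatment.
Section~\ref{sec:main} states the results and Section~\ref{sec:proofs}
proves them. Section~\ref{sec:disc} shows that the same proof covers a
larger class of designs.

\paragraph{Notation:}
We write $\ip{\cdot}{\cdot}$ for the trace inner product, $\fro{\cdot}$
for its norm, and $P_S$ for the orthogonal projection onto a subspace
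$S \subseteq \real^{n\times m}$. The decreasing rearrangement of a vector
$a$ is $a^s$, the standard basis vectors of $\real^n$ are $\mathbf{e}_i$,
and $g$ is a standard normal variable. Throughout,
\begin{align*}
r := \rank(A) \qquad\text{and}\qquad K := mr + n\min\{\log n,\, m\}.
\end{align*}

\section{Main results}
\label{sec:main}

We first state the minimax bounds and compare them with their original
form, and then record two extensions.

\subsection{Minimax rates of prediction}

Let $\Yml$ be the maximum likelihood estimate of the signal, that is, a
matrix of the form $\Pi A X$ nearest to $Y$ in Frobenius norm. Ties may be
broken in any measurable way. The lower bound concerns the class
$\mathcal{A}(\gamma,\xi)$ of~\cite{PWC17}, where $0<\gamma<1$ and $\xi>0$.
A design belongs to this class if some $a \in \range(A)$ satisfies
\begin{align}
\label{eq:class}
\|a\|_2 \le 1 \qquad\text{and}\qquad
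a^s_{\lfloor \gamma n\rfloor} - a^s_{\lfloor \gamma n\rfloor+1} \ge \xi .
\end{align}
The definition presupposes that $1 \le \lfloor \gamma n\rfloor \le n-1$.

\begin{theorem}
\label{thm:main}
\begin{subequations}
For all $(A, X^*, \Pi^*)$ and $t \ge 0$, we have
$\fro{\Yml - Y^*}^2 \le 16\sigma^2 (K+t)$ with probability greater than
$1-e^{-t}$. In particular, the bound
\begin{align}
\label{eq:upper}
\frac{\fro{\Yml - Y^*}^2}{nm} \le
32\,\sigma^2\left(\frac{\rank(A)}{n} + \frac{\min\{\log n, m\}}{m}\right)
\end{align}
holds with probability greater than $1-e^{-K}$. It also holds in
expectation.

In the other direction, if $A \in \mathcal{A}(C_1, C_2/\sqrt n)$, then
every estimator $\Yhat$, whether or not it has the form
$\widehat{\Pi} A \widehat{X}$, satisfies
\begin{align}
\label{eq:lower}
\mathcal{R}(\Yhat) \ge c_2\,\sigma^2\left(\frac{\rank(A)}{n} + \frac1m\right),
\end{align}
where $c_2 = \min\{2, \kappa^2C_2^2\}/(4e)$ and
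$\kappa = \min\{C_1/2,\, 1-C_1\}$.
\end{subequations}
\end{theorem}

The hypotheses and both rates are those of~\cite[Theorem 1]{PWC17}. That
paper states~\eqref{eq:upper} with an unspecified constant $c_1$ in place
of $32$, and with failure probability $e^{-c(n\log n + mr)}$.
Theorem~\ref{thm:main} gives this probability with $c=1$ when
$m \ge \log n$, and more generally with any $c \in (0,1]$ for which
$m \ge c\log n$. When $m = o(\log n)$, the stated probability is false.

\begin{example}[The exponent $K$ cannot be improved]
Take $A = I_n$, so that $\Yml = Y$ and the error is $\fro{W}^2$. With any
constant $c_1$ in place of $32$, the right side of~\eqref{eq:upper} is at
most $2c_1\sigma^2$. The bound therefore fails whenever
$W_{ij}^2 > 2c_1\sigma^2$ for all $i,j$. This event has probability
$q^{nm} \ge q^K$, where $q = \Pr\{g^2 > 2c_1\} > 0$. For any $c>0$, the
probability $q^{nm}$ exceeds $e^{-c(n\log n + mr)}$ once
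$c\log n > m\log(1/q)$.
\end{example}

What the proof in~\cite{PWC17} derives is a pair of tail bounds for the
normalized error. The first is at level $8\sigma^2$, with failure
probability $e^{-nm/8}$. The second is at a level of order
$\sigma^2(r/n + (\log n)/m)$, with failure probability
$e^{-c(n\log n+mr)}$. Both follow, for all $n$ and $m$, from Markov's
inequality and the moment bound~\eqref{eq:mgf} below.

For a single response we have $r \le n$ and $\min\{\log n, 1\} \le 1$, so
the two halves of the theorem match and we
recover~\cite[Corollary 1]{PWC17}.

\begin{corollary}
If $m=1$ and $A \in \mathcal{A}(C_1, C_2/\sqrt n)$, then
$c_2\sigma^2 \le \inf_{\Yhat}\mathcal{R}(\Yhat) \le \mathcal{R}(\Yml) \le 32\sigma^2$.
\end{corollary}

\subsection{Extensions to outliers and sub-Gaussian noise}

To model outliers, the paper~\cite{PWC17} replaces permutations by
clustering matrices, which are the $0/1$ matrices with exactly one $1$ in
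each row. It also notes that the noise may be sub-Gaussian. The proof
accommodates both changes.

\begin{corollary}
\label{cor:ext}
The upper bounds of Theorem~\ref{thm:main} remain valid if clustering
matrices replace permutations in both the model and the estimator. In
either model, they require only that
$\EE\, e^{\ip{W}{B}} \le e^{\sigma^2\fro{B}^2/2}$ for all
$B \in \real^{n\times m}$.
\end{corollary}

\section{Proofs}
\label{sec:proofs}

After dividing $Y$ and $X^*$ by $\sigma$, we may assume that $\sigma=1$.

\subsection{Proof of Theorem~\ref{thm:main}}

For the upper bound we place the error in one of finitely many subspaces.
For the lower bound we place boxes inside the set of signals.

\subsubsection{Proof of upper bound}
\label{sec:ub}

Let $\Delta = \Yml - Y^*$. Since $\Yml$ is at least as close to $Y$ as
$Y^*$ is, we have $\fro{W-\Delta}^2 \le \fro{W}^2$, or equivalently
$\fro{\Delta}^2 \le 2\ip{W}{\Delta}$. If a subspace $S$ contains $\Delta$,
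then $\ip{W}{\Delta} = \ip{P_SW}{\Delta}$, and Cauchy--Schwarz gives
\begin{align}
\label{eq:proj}
e^{\fro{\Delta}^2/16} \le e^{\fro{P_SW}^2/4}.
\end{align}
For fixed $S$, the right side has mean
$(\EE\, e^{g^2/4})^{\dim S} = 2^{(\dim S)/2}$.

Now $\Delta$ lies in at least one of the $n!$ fixed subspaces
\begin{align*}
S_\Pi := \{\Pi AX - \Pi^*AX' \,:\, X, X' \in \real^{d\times m}\},
\end{align*}
each of dimension at most $2mr$. The left side of~\eqref{eq:proj} is thus
at most $\sum_\Pi \exp(\fro{P_{S_\Pi}W}^2/4)$. We may also simply take
$S = \real^{n\times m}$. Taking expectations in the two cases and using
$n! \le n^n$, we obtain
\begin{align}
\label{eq:mgf}
\EE\, e^{\fro{\Delta}^2/16} \le \min\big\{n^n\, 2^{mr},\; 2^{nm/2}\big\} \le e^{K}.
\end{align}
Markov's inequality gives $\Pr\{\fro{\Delta}^2 > 16(K+t)\} < e^{-t}$, and
the choice $t=K$ yields~\eqref{eq:upper}. Jensen's inequality gives
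$\EE\,\fro{\Delta}^2 \le 16K$. \qed

\subsubsection{Proof of lower bound}

Both terms of~\eqref{eq:lower} come from the following form of Assouad's
bound, which is proved at the end of this subsection.

\begin{lemma}[Risk on a box]
\label{lem:box}
Let $V_1,\dots,V_k \in \real^{n\times m}$ be pairwise orthogonal, with
norms $b_1,\dots,b_k>0$, and let $M \in \real^{n\times m}$. Suppose that
$M_\varepsilon := M + \sum_j \varepsilon_jV_j$ has the form $\Pi AX$ for
every $\varepsilon \in \{-1,1\}^k$. Then every estimator satisfies
\begin{align*}
nm\,\mathcal{R}(\Yhat) \ge \sum_{j=1}^k b_j^2\, e^{-b_j^2}.
\end{align*}
\end{lemma}

\noindent It suffices to establish the two claims
\begin{subequations}
\begin{align}
nm\,\mathcal{R}(\Yhat) &\ge mr/e, \label{eq:claim1}\\
nm\,\mathcal{R}(\Yhat) &\ge \kappa^2C_2^2\, n/(2e), \label{eq:claim2}
\end{align}
\end{subequations}
since their average implies~\eqref{eq:lower}.

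\paragraph{Proof of claim~\eqref{eq:claim1}:}
Apply the lemma with $M=0$ and an orthonormal basis of the
$mr$-dimensional space $\{AX : X \in \real^{d\times m}\}$. \qed

\paragraph{Proof of claim~\eqref{eq:claim2}:}
Let $a$ satisfy~\eqref{eq:class} with $\gamma = C_1$ and
$\xi = C_2/\sqrt n$. Put
$k = \min\{\lfloor C_1n\rfloor,\, n-\lfloor C_1n\rfloor\}$. Then
$k \ge \kappa n$, because $\lfloor x\rfloor \ge x/2$ for $x \ge 1$. Pair
each index $j \le k$ with $j' := n+1-j$. These $k$ pairs are disjoint, and
each straddles the gap in~\eqref{eq:class}, so that
$a^s_j - a^s_{j'} \ge \xi$.

Identify each vector in $\real^n$ with the $n\times m$ matrix that has it
as first column and is zero elsewhere. Since $a \in \range(A)$, every
rearrangement of $v := \sqrt{k}\,a^s$ then has the form $\Pi AX$. Set
\begin{align*}
V_j = \tfrac12 (v_j - v_{j'})(\mathbf{e}_j - \mathbf{e}_{j'})
\qquad\text{and}\qquad M = v - \sum_{j=1}^k V_j .
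\end{align*}
The $V_j$ have disjoint supports, and $M_\varepsilon$ is the vector $v$
with entries $j$ and $j'$ swapped whenever $\varepsilon_j=-1$. Hence the
lemma applies, with $b_j^2 = (v_j-v_{j'})^2/2$. We have
$b_j^2 \ge k\xi^2/2$ and
$\sum_j b_j^2 \le \sum_j (v_j^2+v_{j'}^2) \le k$. By convexity of
$x \mapsto e^{-x}$,
\begin{align}
\label{eq:swap}
nm\,\mathcal{R}(\Yhat) \;\ge\; \frac{k\xi^2}{2}\sum_{j=1}^k e^{-b_j^2}
\;\ge\; \frac{k^2\xi^2}{2e}.
\end{align}
The claim follows because $k^2\xi^2 \ge \kappa^2C_2^2\,n$. \qed

\paragraph{Proof of Lemma~\ref{lem:box}:}
Draw $\varepsilon$ uniformly at random and let $Y = M_\varepsilon + W$.
Write $T_j = \ip{\Yhat - M}{V_j}/b_j$. A supremum dominates an average,
and the matrices $V_j/b_j$ are orthonormal, so
\begin{align*}
nm\,\mathcal{R}(\Yhat) \;\ge\; \EE\,\fro{\Yhat - M_\varepsilon}^2
\;\ge\; \sum_{j=1}^k \EE\,(T_j - \varepsilon_jb_j)^2 .
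\end{align*}
Fix $j$, and abbreviate $T=T_j$ and $b=b_j$. Condition on the other signs
and on any internal randomness of the estimator, so that $T$ is a function
of $Y$. Given $\varepsilon_j=\pm1$, the density of $Y$ is
$f_\pm(y) = \varphi(y - M' \mp V_j)$, where $\varphi$ is the standard
Gaussian density on $\real^{n\times m}$ and
$M' = M + \sum_{i\ne j}\varepsilon_iV_i$. Expanding the squares shows that
$\sqrt{f_+(y)f_-(y)} = e^{-b^2/2}\varphi(y-M')$.

Let $R_\pm = \int (T\mp b)^2f_\pm$. From $2b \le |T-b|+|T+b|$ and
Cauchy--Schwarz, we get
\begin{align*}
2b\,e^{-b^2/2}
\le \int |T-b|\sqrt{f_+f_-} + \int |T+b|\sqrt{f_+f_-}
\le \sqrt{R_+}+\sqrt{R_-}
\le 2\sqrt{\frac{R_++R_-}{2}} .
\end{align*}
The conditional mean of $(T-\varepsilon_jb)^2$ equals $(R_++R_-)/2$, and
is therefore at least $b^2e^{-b^2}$. Remove the conditioning and sum
over $j$. \qed

\subsection{Proof of Corollary~\ref{cor:ext}}

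There are $n^n$ clustering matrices, and each gives a subspace of
dimension at most $2mr$, so the count in~\eqref{eq:mgf} is unchanged. The
law of $W$ entered Section~\ref{sec:ub} only through the mean of the right
side of~\eqref{eq:proj}. As in Hsu et al.~\cite{HKZ}, introduce an
independent standard Gaussian matrix $G$ and integrate in either order:
\begin{align*}
\EE\, e^{\fro{P_SW}^2/4} = \EE\, e^{\ip{W}{P_SG}/\sqrt2}
\le \EE\, e^{\fro{P_SG}^2/4} = 2^{(\dim S)/2}.
\end{align*}
Thus~\eqref{eq:mgf} continues to hold. \qed

\section{Discussion}
\label{sec:disc}

The proof bears on two questions raised in~\cite{PWC17}.

\subsection{Weakening the condition on the design}

The derivation of~\eqref{eq:swap} does not need a gap between consecutive
entries of $a^s$. It uses only that $a \in \range(A)$, that
$\|a\|_2 \le 1$, and that $a^s_k - a^s_{n+1-k} \ge \xi$ for some
$k \le n/2$. A gap between two quantiles is therefore enough.

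This matters for Gaussian designs. Suppose that a column $z$ of $A$ has
independent standard normal entries. By the law of large numbers, with
probability tending to one we have $\|z\|_2 \le 2\sqrt n$, at least $n/7$
entries above $1$, and at least $n/7$ entries below $-1$. Taking
$a = z/(2\sqrt n)$, $k = \lceil n/7\rceil$ and $\xi = 1/\sqrt n$ then
gives~\eqref{eq:lower} with an absolute constant. In contrast,
neighbouring order statistics at a fixed quantile have the same limit. For
$d=1$, such a design thus lies outside any fixed class
$\mathcal{A}(C_1,C_2/\sqrt n)$ with probability tending to one, despite a
remark to the contrary in~\cite{PWC17}.

\subsection{The logarithmic factor}

In~\eqref{eq:mgf}, the factor $n^n$ may be replaced by the number of
distinct matrices $\Pi A$. Let $A$ be a single column consisting of
$\lfloor C_1n\rfloor$ ones followed by zeros. This design belongs to
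$\mathcal{A}(C_1,1/\sqrt n)$ and has at most $2^n$ rearrangements, so
$\mathcal{R}(\Yml) \le 16\sigma^2(1/n+1/m)$. Consequently, no logarithm
can be inserted in~\eqref{eq:lower} uniformly over the class. Identifying
the designs for which the logarithm is needed would require a finer
description of $A$, which we do not pursue here.

\end{document}
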